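\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\head}[1]{\par\vspace{.3cm}\noindent{\bf #1}}
\newcommand{\sect}[1]{\par\vspace{.5cm}\noindent{\bf #1}\par\nopagebreak\vspace{.25cm}}
\begin{document}

\begin{center}
{\large\bf A short convergence proof for the split general\\
quasi-variational inequality problem}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{Abstract:} We give a short, self-contained proof of Kazmi's strong convergence theorem for the split general quasi-variational inequality problem in Hilbert spaces. One inequality controls both projection steps of the algorithm, and one more controls the step that couples the two spaces. The original statement leaves a sign condition unstated, and an example on the real line shows that it is false without that condition. The same method gives an error bound and convergence under weaker conditions on the parameters.

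\head{Keywords:} Split general quasi-variational inequality problem, projection algorithm, Mann iteration, strong convergence.

\sect{1. Introduction}

In what follows $i$ ranges over $\{1,2\}$, $H_i$ is a nonzero real Hilbert space with identity operator $I_i$, and $A:H_1\to H_2$ is a bounded linear operator with adjoint $A^*$. We are given mappings $f_i,g_i:H_i\to H_i$ and, for every $u\in H_i$, a nonempty closed convex set $C_i(u)\subseteq H_i$.

The {\it variational inequality problem} (VIP), which goes back to Stampacchia [1] and Fichera [2], asks for a point $x$ of a closed convex set $C\subseteq H_1$ with
\[
\langle f_1(x),y-x\rangle\ge 0,\quad\forall y\in C. \tag{1.1}
\]
Replacing $C$ by $C_1(x)$ gives the {\it quasi-variational inequality problem} (QVIP) of Bensoussan, Goursat and Lions [3]. For its theory when $f_1$ is strongly monotone, see Noor and Oettli [4] and Nesterov and Scrimali [5].

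In the {\it split variational inequality problem} of Censor, Gibali and Reich [6], a solution of one VIP must be carried by $A$ to a solution of another. The corresponding fixed point problems are studied in [7--9]. Kazmi [10] combined the two extensions in the {\it split general quasi-variational inequality problem} (SpGQVIP): find $x_1^*\in H_1$ such that, with $x_2^*=Ax_1^*$ and for both values of $i$,
\[
g_i(x_i^*)\in C_i(x_i^*),\qquad
\langle f_i(x_i^*),y-g_i(x_i^*)\rangle\ge 0,\quad\forall y\in C_i(x_i^*). \tag{1.2}
\]
The case $g_i=I_i$ is the {\it split quasi-variational inequality problem} (SpQVIP), and the case of constant $C_i$ is the {\it split general variational inequality problem} (SpGVIP). Systems of split problems were treated later in [11, 12].

The main result of [10], its Theorem 3.1, is the strong convergence of a projection algorithm for SpGQVIP(1.2). The original proof is the only one known to us, and the purpose of this paper is to simplify it. Our proof is also a contraction argument, but it dispenses with three parts of the original.
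\begin{enumerate}
\item[(a)] In [10, (3.9)--(3.11)] the coupling step is split in two, $I_1-\gamma A^*A$ is shown to be nonexpansive, and the remainder is estimated separately. We leave the step whole and obtain the required constant in the single line (3.6).
\item[(b)] The auxiliary quadratic estimate for $g_i$ that leads to [10, (3.4)] is unnecessary. The Cauchy--Schwarz inequality gives a better constant.
\item[(c)] No outside result on infinite products is invoked. The proof ends with an explicit error bound.
\end{enumerate}

The tools are known. The estimate for projections onto moving sets is the usual one for QVIPs; see [4, 5, 10]. Expanding the square of the whole coupling step is standard for split fixed point problems [7--9], where the mapping on $H_2$ is quasi-nonexpansive or demicontractive. Our observation is that this expansion needs no such property here and produces exactly Kazmi's constant.

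One correction to the statement is necessary. The hypotheses printed in [10] restrict a certain constant $k_1$ only through $|k_1|$, whereas deducing from them that the contraction factor is below $1$ requires $k_1>0$. We state this condition explicitly. Example 3.1 shows that the theorem fails without it. Theorem 3.2 covers every case in which the factor obtained in [10] is below $1$, whatever the sign of $k_1$.

\sect{2. Iterative algorithms}

Write $P_C$ for the metric projection onto a nonempty closed convex set $C$ in a Hilbert space. We use two textbook facts: $P_C$ is nonexpansive, and $p=P_C(u)$ if and only if $p\in C$ and $\langle u-p,y-p\rangle\le0$ for all $y\in C$. Fix $\rho_i>0$ and put $h_i=g_i-\rho_if_i$. By the second fact, (1.2) says that
\[
g_i(x_i^*)=P_{C_i(x_i^*)}h_i(x_i^*). \tag{2.1}
\]

Fix also $\gamma>0$ and numbers $a_n\in(0,1)$ with $\sum_n a_n=\infty$ (these are written $\alpha^n$ in [10]).

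\head{Iterative algorithm 2.1 [10].} Starting from any $x_1^0\in H_1$, determine $y^n$, $z^n$ and $x_1^{n+1}$ for $n\ge0$ by
\begin{align*}
g_1(y^n)&=P_{C_1(x_1^n)}h_1(x_1^n), \tag{2.2a}\\
g_2(z^n)&=P_{C_2(Ay^n)}h_2(Ay^n), \tag{2.2b}\\
x_1^{n+1}&=(1-a_n)x_1^n+a_n\bigl[y^n+\gamma A^*(z^n-Ay^n)\bigr]. \tag{2.2c}
\end{align*}
The algorithms for SpQVIP and SpGVIP arise by taking $g_i=I_i$ and constant $C_i$, respectively.

\head{Assumption 2.1.} There are constants $\nu_i\ge0$ such that
\[
\|P_{C_i(u)}(w)-P_{C_i(v)}(w)\|\le\nu_i\|u-v\|,\quad\forall u,v,w\in H_i.
\]

\head{Assumption 2.2.} There are constants $\alpha_i,\beta_i,\delta_i>0$ and $\sigma_i\ge0$ such that $f_i$ is $\beta_i$-Lipschitz, $g_i$ is $\delta_i$-Lipschitz and, for all $u,v\in H_i$,
\begin{align*}
\langle f_i(u)-f_i(v),g_i(u)-g_i(v)\rangle&\ge\alpha_i\|u-v\|^2, \tag{2.3}\\
\langle g_i(u)-g_i(v),u-v\rangle&\ge(1+\sigma_i)\|u-v\|^2. \tag{2.4}
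\end{align*}

In the terminology of [10], (2.3) says that $f_i$ is $\alpha_i$-strongly monotone with respect to $g_i$, and (2.4) that $g_i-I_i$ is $\sigma_i$-strongly monotone. So these are the assumptions of [10], except that we also admit $\nu_i=0$ and $\sigma_i=0$.

The iterates are well defined by Zarantonello's argument [13]: for $b\in H_i$, the mapping $u\mapsto u-(1+\sigma_i)\delta_i^{-2}(g_i(u)-b)$ is a contraction with constant $(1-(1+\sigma_i)^2/\delta_i^2)^{1/2}$, so $g_i(u)=b$ has exactly one solution. This fact plays no part in the estimates below.

\sect{3. Results}

The convergence conditions are expressed through the constants
\[
r_i=\sqrt{\delta_i^2-2\rho_i\alpha_i+\rho_i^2\beta_i^2},\qquad
\theta_i=\frac{r_i+\nu_i}{\sqrt{2\sigma_i+1}},\qquad
k_1=\frac{\sqrt{2\sigma_1+1}}{1+2\theta_2}-\nu_1 .
\]
Here $r_i$ is real, because (2.3) forces $\alpha_i\le\beta_i\delta_i$.

\head{Theorem 3.1.} Let Assumptions 2.1 and 2.2 hold, and let $x_1^*$ solve SpGQVIP(1.2). Suppose that $\gamma\|A\|^2\le2$ and
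\[
k_1>0,\qquad
\left|\rho_1-\frac{\alpha_1}{\beta_1^2}\right|
<\frac{\sqrt{\alpha_1^2-\beta_1^2(\delta_1^2-k_1^2)}}{\beta_1^2}. \tag{3.1}
\]
Then $q=\theta_1(1+2\theta_2)<1$, and the iterates of Iterative algorithm 2.1 satisfy
\[
\|x_1^n-x_1^*\|\le\exp\Bigl(-(1-q)\sum_{j=0}^{n-1}a_j\Bigr)\|x_1^0-x_1^*\|. \tag{3.2}
\]
In particular, $x_1^n\to x_1^*$ strongly.

\head{Proof.} On squaring, the second inequality in (3.1) becomes $r_1^2<k_1^2$. Hence (3.1) is equivalent to $r_1<k_1$, that is, to $q<1$.

Fix $i$ and omit it from the notation. By (2.3) and the Lipschitz bounds, expanding $\|(g(u)-g(x^*))-\rho(f(u)-f(x^*))\|^2$ gives $\|h(u)-h(x^*)\|\le r\|u-x^*\|$. Whenever $g(v)=P_{C(u)}h(u)$, we therefore have
\begin{align*}
(1+\sigma)\|v-x^*\|&\le\|g(v)-g(x^*)\|
=\|P_{C(u)}h(u)-P_{C(x^*)}h(x^*)\|\\
&\le(r+\nu)\|u-x^*\|. \tag{3.3}
\end{align*}
The first step is (2.4) with the Cauchy--Schwarz inequality, and the second is (2.1). For the third, insert $P_{C(u)}h(x^*)$ and use nonexpansiveness and Assumption 2.1.

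Now put
\[
d=y^n-x_1^*,\qquad e=z^n-Ax_1^*,\qquad w=z^n-Ay^n=e-Ad. \tag{3.4}
\]
Since $1+\sigma_i\ge\sqrt{2\sigma_i+1}$, applying (3.3) to (2.2a) and (2.2b) yields
\[
\|d\|\le\theta_1\|x_1^n-x_1^*\|,\qquad
\|e\|\le\theta_2\|Ad\|,\qquad
\|w\|\le(1+\theta_2)\|Ad\|. \tag{3.5}
\]
Using $\gamma\|A\|^2\le2$ in both inequalities, we get
\[
\|d+\gamma A^*w\|^2-\|d\|^2
\le2\gamma\langle Ad+w,w\rangle
=2\gamma\langle e,w\rangle
\le4\theta_2(1+\theta_2)\|d\|^2. \tag{3.6}
\]
Thus $\|d+\gamma A^*w\|\le(1+2\theta_2)\|d\|\le q\|x_1^n-x_1^*\|$, and (2.2c) gives
\begin{align*}
\|x_1^{n+1}-x_1^*\|&=\|(1-a_n)(x_1^n-x_1^*)+a_n(d+\gamma A^*w)\|\\
&\le\bigl(1-(1-q)a_n\bigr)\|x_1^n-x_1^*\|. \tag{3.7}
\end{align*}
As $1-s\le\exp(-s)$, this proves (3.2). \hfill$\Box$

\vspace{.3cm}
The statement in [10] also lists $\alpha_1>\beta_1\sqrt{\delta_1^2-k_1^2}$, $\delta_1>|k_1|$ and $\theta_2>0$. Beyond making the root in (3.1) real, these conditions are not needed. Since we admit $\sigma_i=0$ and $\nu_i=0$, the two special problems are covered by substitution.

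\head{Corollary 3.1.} Let Assumptions 2.1 and 2.2 hold with $g_i=I_i$, and put $\theta_i=\sqrt{1-2\rho_i\alpha_i+\rho_i^2\beta_i^2}+\nu_i$. If $x_1^*$ solves SpQVIP, $\gamma\|A\|^2\le2$ and $\theta_1(1+2\theta_2)<1$, then $x_1^n\to x_1^*$ strongly.

\head{Corollary 3.2.} Let the $C_i$ be constant, let Assumption 2.2 hold, and put $\theta_i=r_i/\sqrt{2\sigma_i+1}$. If $x_1^*$ solves SpGVIP, $\gamma\|A\|^2\le2$ and $\theta_1(1+2\theta_2)<1$, then $x_1^n\to x_1^*$ strongly.

\vspace{.3cm}
We next show that the condition $k_1>0$ cannot be omitted.

\head{Example 3.1.} Take $H_i=\mathbb R$, $A=I_1$, $\gamma\in(0,2)$, $\rho_i=2$ and
\[
f_i(u)=u,\qquad g_i(u)=2u,\qquad C_1(u)=\{5u/2\},\qquad C_2(u)=\{2u\}.
\]
Assumptions 2.1 and 2.2 hold with $\alpha_i=\delta_i=2$, $\beta_i=\sigma_i=1$, $\nu_1=5/2$ and $\nu_2=2$. The only solution of SpGQVIP(1.2) is $x_1^*=0$. We have
\[
r_i=0,\qquad\theta_2=\frac2{\sqrt3}>0,\qquad
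k_1=\frac3{4+\sqrt3}-\frac52\in(-2,0).
\]
Hence $\delta_1>|k_1|$ and $\alpha_1>\beta_1\sqrt{\delta_1^2-k_1^2}$, and the second inequality in (3.1) reads $0<|k_1|$. So every hypothesis printed in [10, Theorem 3.1] holds. However, $z^n=y^n=5x_1^n/4$, so that $x_1^{n+1}=(1+a_n/4)x_1^n$. Therefore $|x_1^n|\to\infty$ whenever $x_1^0\ne0$.

\vspace{.3cm}
To match the constants of [10], the proof of Theorem 3.1 replaced $1+\sigma_i$ by $\sqrt{2\sigma_i+1}$ and $\gamma\|A\|^2$ by $2$. Keeping the exact values gives a stronger result.

\head{Theorem 3.2.} Let Assumptions 2.1 and 2.2 hold, and let $x_1^*$ solve SpGQVIP(1.2). For arbitrary $\gamma>0$ put
\[
t=\gamma\|A\|^2,\qquad q_i=\frac{r_i+\nu_i}{1+\sigma_i},\qquad
m=\max\{1,\,|1-t|+tq_2\}.
\]
If $q=mq_1<1$, then (3.2) holds with this $q$, and $x_1^n\to x_1^*$ strongly.

\head{Proof.} In the notation (3.4), inequality (3.3) gives $\|d\|\le q_1\|x_1^n-x_1^*\|$ and $\|e\|\le q_2\|Ad\|$. In place of (3.6) we use
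\begin{align*}
\|A\|^2\bigl(\|d+\gamma A^*w\|^2-\|d\|^2\bigr)
&\le2t\langle Ad,w\rangle+t^2\|w\|^2\\
&=\|(1-t)Ad+te\|^2-\|Ad\|^2\\
&\le(m^2-1)\|A\|^2\|d\|^2.
\end{align*}
Hence $\|d+\gamma A^*w\|\le m\|d\|$ if $A\ne0$, and this is trivial if $A=0$. Now (3.7) and (3.2) follow as before. \hfill$\Box$

\head{Remark 3.1.} For $t\le2$ we have $mq_1\le\theta_1(1+t\theta_2)$, and the right side is the contraction factor obtained in [10]. Moreover, $m=1$ when $q_2\le1$ and $t\le2/(1+q_2)$. In that range the condition $q_1<1$ suffices, so the admissible values of $\rho_1$ do not depend on the second problem.

\head{Remark 3.2.} For a single QVIP, take $g_1=I_1$, $\delta_1=1$, $\sigma_1=0$, and delete (2.2b) and the term containing $A^*$. Then (3.3) and (3.7) alone give (3.2) with $q=r_1+\nu_1$, provided this number is below $1$. This is [10, Corollary 3.3], again with the sign condition $k_1=1-\nu_1>0$ made explicit.

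\sect{References}
\begin{enumerate}
\item Stampacchia, G: Formes bilin\'eaires coercitives sur les ensembles convexes. C.R. Acad. Sci. Paris {\bf 258}, 4413--4416 (1964)
\item Fichera, G: Problemi elastostatici con vincoli unilaterali: il problema di Signorini con ambigue condizioni al contorno. Atti Accad. Naz. Lincei Mem. Cl. Sci. Fis. Mat. Nat. Sez. I (8) {\bf 7}, 91--140 (1964)
\item Bensoussan, A, Goursat, M, Lions, JL: Contr\^ole impulsionnel et in\'equations quasi-variationnelles stationnaires. C.R. Acad. Sci. Paris {\bf 276}, 1279--1284 (1973)
\item Noor, MA, Oettli, W: On general nonlinear complementarity problems and quasi-equilibria. Le Matematiche {\bf 49}, 313--331 (1994)
\item Nesterov, Y, Scrimali, L: Solving strongly monotone variational and quasi-variational inequalities. Discrete Contin. Dyn. Syst. {\bf 31}, 1383--1396 (2011)
\item Censor, Y, Gibali, A, Reich, S: Algorithms for the split variational inequality problem. Numer. Algorithms {\bf 59}, 301--323 (2012)
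\item Censor, Y, Segal, A: The split common fixed point problem for directed operators. J. Convex Anal. {\bf 16}, 587--600 (2009)
\item Moudafi, A: The split common fixed-point problem for demicontractive mappings. Inverse Problems {\bf 26}, 055007 (2010)
\item Cegielski, A, Reich, S, Zalas, R: Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators. arXiv:1812.07450 (2018)
\item Kazmi, KR: Split general quasi-variational inequality problem. arXiv:1308.2750 (2013)
\item Kazmi, KR: System of split variational inequality problems. arXiv:1408.3702 (2014)
\item Kazmi, KR, Furkan, M: System of split variational inequality problems in semi-inner product spaces. arXiv:1701.05304 (2017)
\item Zarantonello, EH: Solving functional equations by contractive averaging. Technical Report 160, Mathematics Research Center, University of Wisconsin, Madison (1960)
\end{enumerate}

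\end{document}
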